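# How Much Coherence Can Decay Buy? Polynomial-Time Sparse Recovery and Its Limit under the Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decay of the nonzero coefficients relaxes the coherence condition of orthogonal matching pursuit (OMP) and orthogonal least squares (OLS) from $\mu<1/(2k-1)$ to at best $\mu<1/k$. We study what decay allows when any polynomial-time algorithm may be used, in the noiseless setting with $k\mu$ bounded. Let $s\le k$ be the largest ratio of $\ell_1$-norm to $\ell_\infty$-norm among the subvectors of a $k$-sparse vector. We show that the supports of all $k$-sparse representations with $\mu s\le1/2-\varepsilon$ can be listed in polynomial time. Such a representation is thus recovered whenever it is the only $k$-sparse one. Conversely, assume the randomized Exponential Time Hypothesis (ETH). For every efficiently computable decay profile with $s$ of order $k$, recovering a unique representation is intractable at $\mu s=1+\varepsilon$. For geometric decay we obtain matching bounds: if the ratio of the largest to the smallest magnitude tends to $e^\theta$, the threshold is $k\mu=\theta/(2(1-e^{-\theta}))$. OMP and OLS reach this threshold in $k$ steps if and only if $e^\theta\le2$.

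## I. Introduction

This paper deals with the recovery of a $k$-sparse vector in a dictionary of which only the mutual coherence $\mu$ is controlled. The reference algorithms are OMP and OLS, which grow a support one atom at a time. Following [1], we write Oxx in statements that hold for both.

Oxx recovers every $k$-sparse vector in $k$ steps when $\mu<1/(2k-1)$ [2], [3]. At this value, a vector may already have two $k$-sparse representations [4]. Herzet, Drémeau and Soussen [1] showed that decay of the coefficients relaxes the condition. In particular, $\mu<1/k$ suffices if each magnitude is more than twice the next. They also proved that no decay takes Oxx past $1/k$, and left open the precise threshold for a general decay pattern. Studer [5] later gave conditions for OMP in terms of $\ell_1/\ell_\infty$ ratios, with the same limit $1/k$. Decay has also been exploited under restricted isometry assumptions [6] and for Gaussian dictionaries [7].

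These results concern particular algorithms. The ambiguous examples do not settle what other algorithms can do, because ambiguity is exceptional: if any $k+1$ atoms are linearly independent, almost every vector on a support of size $k$ is the only $k$-sparse representation of its image. We therefore ask the following question. *For a given decay, up to what coherence can a unique sparse representation be found in polynomial time?*

Sparse approximation is NP-hard in general [8]. Çivril [9] proved that it remains so at any constant coherence, and that it is Unique-Games-hard to approximate at coherence $k^{-1+\varepsilon}$. He asked whether exact solutions can be found when $\mu=O(1/k)$. For the union of the Fourier and canonical bases, Dragotti and Lu [10] list all representations with $k<\sqrt2/\mu$ in polynomial time. Abo Khamis *et al.* [11] bound the number of representations with little overlap in general dictionaries, and ask for efficient listing algorithms. None of these results relates complexity to decay.

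We give an algorithm and a conditional lower bound in the regime $k\mu=O(1)$. They are asymptotically within a factor of two for general profiles, and they match for geometric decay. The gain due to decay, which is at most a factor of two for Oxx, turns out to be unbounded for polynomial-time algorithms. For slow geometric decay, however, Oxx is asymptotically optimal under the randomized ETH.

Several of our tools are borrowed. The algorithm uses Maurey's sampling argument [12], in the algorithmic manner of [13], and bases of maximal volume [14]. Our hard dictionaries have one block of coordinates per edge of a graph, as in [9] and in Steiner frames [15]. Their many linear dependencies resemble the simplices studied in [16]. The reduction packs $\sqrt N$ Boolean variables into one label, as in [17], with a colouring step in the spirit of [18]. A rank-one correction from optimal transport [19] adapts the construction to prescribed magnitudes.

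Section II states the results, and Section III proves them.

## II. Context and Main Results

We observe $\mathbf y=\mathbf A\mathbf x$, where $\mathbf A$ has $n$ columns $\mathbf a_i$ of unit norm and $|\langle\mathbf a_i,\mathbf a_j\rangle|\le\mu$ for $i\ne j$. The vector $\mathbf x\neq\mathbf 0$ has support $\mathcal Q^\star$ of size at most $k$. We call $\mathbf x$ *identifiable* if no other $k$-sparse vector has image $\mathbf y$. Algorithms receive $\mathbf A$, $\mathbf y$, $k$ and the bound $\mu>0$ as rational numbers, and time is counted in bit operations.

A *profile* is a vector $\xi=(\xi_1,\dots,\xi_k)$ with $\xi_1\ge\dots\ge\xi_k>0$. The profile of $\mathbf x$ is the ordered list of its nonzero magnitudes. We measure decay by
$$s(\mathbf x)=s(\xi)=\max_j\frac{1}{\xi_j}\sum_{l\ge j}\xi_l=\max_{\emptyset\ne\mathcal R\subseteq\mathcal Q^\star}\frac{\|\mathbf x_{\mathcal R}\|_1}{\|\mathbf x_{\mathcal R}\|_\infty}.$$
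This is the density of [5], maximized over subvectors. It equals $k$ for a flat profile. It is at most $1/(1-\rho)$ if $\xi_{l+1}\le\rho\,\xi_l$ for all $l$, with $\rho<1$.

Throughout, an integer $C\ge1$ and a rational $\varepsilon\in(0,1/2)$ are fixed. Implicit constants and degrees of polynomials may depend on them.

### A. Recovery Beyond $1/k$

**Theorem 1.** *There is a deterministic polynomial-time algorithm with the following property. If $k\mu\le C$, it outputs $n^{O(1)}$ sets of at most $k$ atoms, each having $\mathbf y$ in its span. These sets include the support of every $k$-sparse $\mathbf x$ such that $\mathbf A\mathbf x=\mathbf y$ and*
$$\mu\,s(\mathbf x)\le\tfrac12-\varepsilon. \tag{1}$$
*In particular, an identifiable $\mathbf x$ satisfying (1) is recovered in polynomial time.*

Condition (1) is essentially the classical one with $k$ replaced by $s(\mathbf x)$. The sparsity only affects the exponent of the running time, through $C$. The algorithm does not need to know the profile.

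For example, any fixed decay ratio $\rho<1$ makes coherence $C/k$ tractable for every constant $C$. This is consistent with the counterexample of [1] at $\mu=1/k$. Its $k+1$ atoms are linearly dependent, so no vector with $k$ nonzero entries is identifiable there.

### B. A Lower Bound for General Profiles

Let $\lambda(\xi)$ be the largest $\lambda$ such that some tail $\xi'=(\xi_j,\dots,\xi_k)$ satisfies
$$\mathbf K\xi'=\lambda\xi'\quad\text{for a symmetric matrix }\mathbf K\text{ with entries in }[0,1]. \tag{2}$$
It can be computed by $k$ linear programs. Lemma 4 below shows that $s(\xi)/2\le\lambda(\xi)\le s(\xi)$.

Given profiles $\xi^{(k)}$ and numbers $\mu_k$, *recovery at coherence $\mu_k$* is the following problem. The input is $k$, a dictionary of coherence at most $\mu_k$, and $\mathbf y=\mathbf A\mathbf x$, where $\mathbf x$ is promised to be identifiable and to have profile $\xi^{(k)}$. The required output is $\mathbf x$.

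The *randomized ETH* asserts that, for some $\delta>0$, no bounded-error randomized algorithm solves 3-SAT on $N$ variables in time $O(2^{\delta N})$.

**Theorem 2.** *Let $\xi^{(k)}$ be profiles of length $k$ with $s(\xi^{(k)})\ge k/C$, and set*
$$\mu_k=\frac{1/2+\varepsilon}{\lambda(\xi^{(k)})}.$$

*(a) For all large $k$, there is a dictionary with at most $k^{6/5}$ atoms and coherence at most $\mu_k$ in which some $\mathbf y$ has $k^{\Omega(\log k)}$ representations with profile $\xi^{(k)}$ and distinct supports.*

*(b) Suppose that $\xi^{(k)}$ is rational and computable in time polynomial in $k$. Under the randomized ETH, recovery at coherence $\mu_k$ cannot be solved in time $L^{o(\log L)}$, where $L$ is the input length, even by a randomized algorithm.*

Part (a) is unconditional. In part (b), the algorithm is given all the magnitudes and knows that the solution is unique. Combining the two theorems with Lemma 4 locates the threshold within a factor of two.

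**Corollary 1.** *For profiles as in Theorem 2(b), recovery at coherence $(1/2-\varepsilon)/s(\xi^{(k)})$ takes polynomial time. Under the randomized ETH, recovery at coherence $(1+\varepsilon)/s(\xi^{(k)})$ does not.*

### C. Geometric Decay and the Optimality of Oxx

For geometric profiles, the factor of two disappears. Fix a rational $\theta>0$ and, for $k>\theta$, let
$$\xi^{(k)}_p=(1-\theta/k)^{p-1},\qquad p=1,\dots,k. \tag{3}$$
The dynamic range $\xi_1/\xi_k$ tends to $e^\theta$.

**Theorem 3.** *For the profiles (3), put*
$$\kappa^\star(\theta)=\frac{\theta}{2(1-e^{-\theta})}.$$
*If $\kappa<\kappa^\star(\theta)$, recovery at coherence $\kappa/k$ takes polynomial time. If $\kappa>\kappa^\star(\theta)$, it does not, assuming the randomized ETH. Unconditionally, the largest possible number of supports of representations with this profile is polynomial in $n$ in the first case and superpolynomial in the second.*

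For comparison we need the exact threshold of Oxx, which follows readily from the lemmas of [1]. As in that paper, a tie with a wrong atom counts as a failure.

**Proposition 1.** *Let $\xi_p=\rho^{p-1}$ with $0<\rho<1$, and define*
$$\frac1{\mu_{\rm Oxx}}=k-1+\sum_{l=0}^{k-1}(2\rho^l-1)_+ .$$
*If $\mu<\mu_{\rm Oxx}$, Oxx recovers every vector with profile $\xi$ in $k$ steps. It fails for one such vector in a dictionary of coherence $\mu_{\rm Oxx}$.*

For the profiles (3), $1/(k\mu_{\rm Oxx})$ tends to $1+\int_0^1(2e^{-\theta u}-1)_+\,du$. Therefore
$$k\mu_{\rm Oxx}\longrightarrow\begin{cases}\kappa^\star(\theta),&\theta\le\ln2,\\[2pt] \dfrac{\theta}{\theta+1-\ln2},&\theta>\ln2.\end{cases}$$
The second expression is smaller than $\kappa^\star(\theta)$, because $\theta-1-\ln2+2e^{-\theta}$ vanishes at $\ln2$ and increases afterwards.

Under the randomized ETH, Oxx thus has the best constant of any polynomial-time algorithm on these profiles exactly when the dynamic range is at most 2. The table gives the limiting values of $k\mu$.

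| Dynamic range $e^\theta$ | 1.5 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Guarantee of [1, Th. 2] | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| Threshold of Oxx | 0.608 | 0.693 | 0.840 | 0.882 | 0.938 |
| Threshold $\kappa^\star$ | 0.608 | 0.693 | 1.006 | 1.279 | 2.326 |

## III. Technical Details

Section III-A describes the algorithm. Section III-B contains the lemmas used for the algorithm and for the lower bound. Section III-C completes the proofs.

### A. The Algorithm

Let $\mathbf G=\mathbf A^T\mathbf A$, and let $\bar{\mathcal T}$ denote the complement of an index set $\mathcal T$. Subvectors are padded with zeros when needed. We repeatedly use
$$\|\mathbf G\mathbf z-\mathbf z\|_\infty\le\mu\|\mathbf z\|_1. \tag{4}$$
Define the constants
$$h=4C^2+1,\quad B=2h(1+2C),\quad B'=B(C+2)+1,\quad D=\lceil C(B'+1)/\varepsilon\rceil .$$
To a set $\mathcal Q$ we attach the subspace
$$V_{\mathcal Q}=\{\mathbf A^T(\tau\mathbf y-\mathbf A_{\mathcal Q}\mathbf z):\ \tau\in\mathbb R,\ \mathbf z\in\mathbb R^{\mathcal Q}\}.$$
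If $\mathcal Q\subseteq\mathcal Q^\star$ and $\mathcal R=\mathcal Q^\star\setminus\mathcal Q$, then $\mathbf G\mathbf x_{\mathcal R}\in V_{\mathcal Q}$.

Given a further set $\mathcal I_0$, we say that $j\notin\mathcal Q$ *passes the test* if some $\mathbf c\in V_{\mathcal Q}$ satisfies
$$\|\mathbf c_{\mathcal I_0}\|_\infty\le1,\qquad \sum_{l=1}^n(|c_l|-1)_+\le\frac1\mu,\qquad c_j\ge B'. \tag{5}$$
This is a linear feasibility problem.

For every $\mathcal I_0$ of size at most $h$, the algorithm runs the following recursion, starting from $\mathcal Q=\emptyset$ at depth 0.

1. While $|\mathcal Q|\le k$ and some index passes the test, add one such index to $\mathcal Q$.
2. If $|\mathcal Q|>k$, abandon the branch. Otherwise, output $\mathcal Q$ if $\mathbf y\in\operatorname{span}\mathbf A_{\mathcal Q}$.
3. If the depth is less than $D$, recurse on $\mathcal Q\cup\mathcal J$ for every $\mathcal J$ in the family $\mathcal F(\mathcal Q)$ of Lemma 3.

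Step 1 handles, without branching, the scales of magnitude at which few coefficients lie. Step 3 handles the crowded scales, of which we show there are boundedly many.

### B. Some Useful Lemmas

When $k\mu>1$, the selected atoms may be linearly dependent or nearly so. The first lemma shows that a bounded number of other atoms controls the effect of these dependencies.

**Lemma 1.** *Let $|\mathcal T|\le C/\mu$ and $\mathbf b\in\mathbb R^n$. There is a set $\mathcal I\subseteq\bar{\mathcal T}$ of size at most $h$ such that every $\mathbf c=\tau\mathbf b+\mathbf G\mathbf z$, with $\mathbf z$ supported on $\mathcal T$, satisfies*
$$\|\mathbf c_{\bar{\mathcal T}}\|_\infty\le B\left(\|\mathbf c_{\mathcal I}\|_\infty+\mu\|\mathbf c_{\mathcal T}\|_1\right).$$

*Proof.* We may assume $\bar{\mathcal T}\neq\emptyset$. Write $\mathbf G_{\mathcal T\mathcal T}=\mathbf I+\mathbf E$. Since $\|\mathbf E\|_F\le C$, at most $4C^2=h-1$ eigenvalues of $\mathbf G_{\mathcal T\mathcal T}$ are below $1/2$. Let $\Pi$ be the orthogonal projector onto the corresponding eigenspaces.

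For $i\notin\mathcal T$, put $\mathbf g_i=\mathbf A_{\mathcal T}^T\mathbf a_i$. Among the vectors $\Pi\mathbf g_i$, choose a basis of their span of maximal volume, indexed by $\mathcal I'$. Then $|\mathcal I'|\le h-1$. By Cramer's rule,
$$\Pi\mathbf g_i=\sum_{l\in\mathcal I'}\beta_{il}\,\Pi\mathbf g_l,\qquad|\beta_{il}|\le1.$$

The vector $\mathbf f_i=\mathbf g_i-\sum_l\beta_{il}\mathbf g_l$ lies in $\ker\Pi$ and satisfies $\|\mathbf f_i\|_\infty\le h\mu$. Hence $\mathbf f_i=\mathbf G_{\mathcal T\mathcal T}\alpha_i$ for some $\alpha_i$ with $\|\alpha_i\|_2\le2\|\mathbf f_i\|_2$. This gives $\|\alpha_i\|_1\le2|\mathcal T|h\mu\le2Ch$. From $\alpha_i=\mathbf f_i-\mathbf E\alpha_i$ we then get $\|\alpha_i\|_\infty\le B\mu/2$.

The linear forms
$$\ell_i(\mathbf c)=c_i-\sum_{l\in\mathcal I'}\beta_{il}c_l-\langle\alpha_i,\mathbf c_{\mathcal T}\rangle$$
vanish on $\mathbf G\mathbf z$ for $\mathbf z$ supported on $\mathcal T$. They also satisfy
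$$|\ell_i(\mathbf c)-c_i|\le(h-1)\|\mathbf c_{\mathcal I'}\|_\infty+\tfrac12B\mu\|\mathbf c_{\mathcal T}\|_1 .$$
Let $i_1\notin\mathcal T$ maximize $|\ell_i(\mathbf b)|$. For $\mathbf c$ as in the statement, $|\ell_i(\mathbf c)|\le|\ell_{i_1}(\mathbf c)|$. Using the last display for both $i$ and $i_1$ yields
$$|c_i|\le|c_{i_1}|+2(h-1)\|\mathbf c_{\mathcal I'}\|_\infty+B\mu\|\mathbf c_{\mathcal T}\|_1 .$$
Take $\mathcal I=\mathcal I'\cup\{i_1\}$. $\square$

**Lemma 2.** *Let $k\mu\le C$, and let $\mathcal I_0$ be given by Lemma 1 for $\mathcal T=\mathcal Q^\star$ and $\mathbf b=\mathbf 0$. Let $\mathcal Q\subseteq\mathcal Q^\star$ and $\mathcal R=\mathcal Q^\star\setminus\mathcal Q$. Every index that passes the test belongs to $\mathcal R$. If $\mathcal R\ne\emptyset$ and no index passes, then*
$$\mu\|\mathbf x_{\mathcal R}\|_1>\frac{\|\mathbf x_{\mathcal R}\|_\infty}{B'+1}. \tag{6}$$

*Proof.* Every $\mathbf c\in V_{\mathcal Q}$ equals $\mathbf G\mathbf z$ for some $\mathbf z$ supported on $\mathcal Q^\star$. The second condition in (5) gives $\mu\|\mathbf c_{\mathcal Q^\star}\|_1\le C+1$. Together with the first condition and Lemma 1, this implies $|c_j|\le B(C+2)<B'$ for $j\notin\mathcal Q^\star$. The first claim follows.

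Now let $j$ index a largest entry of $\mathbf x_{\mathcal R}$ in magnitude, and put
$$\mathbf c=\operatorname{sign}(x_j)\,\frac{\mathbf G\mathbf x_{\mathcal R}}{\mu\|\mathbf x_{\mathcal R}\|_1}\in V_{\mathcal Q}.$$
Since $\mathcal I_0\cap\mathcal R=\emptyset$, inequality (4) gives the first two conditions of (5). It also gives $c_j\ge\|\mathbf x_{\mathcal R}\|_\infty/(\mu\|\mathbf x_{\mathcal R}\|_1)-1$. Thus $j$ passes unless (6) holds. $\square$

**Lemma 3.** *Let $k\mu\le C$ and $|\mathcal Q|\le k$. One can compute in polynomial time a family $\mathcal F(\mathcal Q)$ of $n^{O(1)}$ sets with the following property. For every $k$-sparse solution $\mathbf x$ satisfying (1) and $\mathcal Q\subsetneq\mathcal Q^\star$, some $\mathcal J\in\mathcal F(\mathcal Q)$ satisfies*
$$\{j\in\mathcal R:\ |x_j|\ge(1-\varepsilon)\|\mathbf x_{\mathcal R}\|_\infty\}\subseteq\mathcal J\subseteq\mathcal R, \tag{7}$$
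*where $\mathcal R=\mathcal Q^\star\setminus\mathcal Q$.*

*Proof.* Fix an integer $t>4B(C+1)/\varepsilon$. Let $\mathcal Z\subseteq[-1,1]^{\mathcal Q}$ consist of $\mathbf 0$ and the vectors $\pm\mathbf A_{\mathcal Q}^T\mathbf a_l/\mu$ for $l\notin\mathcal Q$. Enumerate all triples $(\mathbf u,\mathcal I,\mathbf v)$ such that:

- $\mathbf u$ is an average of $t^2$ elements of $\mathcal Z$, with repetitions allowed;
- $\mathcal I\subseteq\bar{\mathcal Q}$ has at most $h$ elements;
- $\mathbf v\in[-2,2]^{\mathcal I}$ has entries in $t^{-1}\mathbb Z$.

There are $n^{O(1)}$ triples. For each of them, use linear programming to look for $\mathbf c\in V_{\mathcal Q}$ with
$$\mu\|\mathbf c_{\mathcal Q}-\mathbf u\|_1\le C/t,\qquad\|\mathbf c_{\mathcal I}-\mathbf v\|_\infty\le1/t. \tag{8}$$
If one is found, put $\mathcal J=\{j\notin\mathcal Q:|c_j|\ge(1-\varepsilon)/2\}$ into $\mathcal F(\mathcal Q)$.

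Let $\mathbf x$ be as in the statement. Set $H=\|\mathbf x_{\mathcal R}\|_\infty$ and $\mathbf c^\star=\mathbf G\mathbf x_{\mathcal R}/H\in V_{\mathcal Q}$. By (1) and (4), $|c^\star_j|\le1/2-\varepsilon$ outside $\mathcal R$, while $|c^\star_j|\ge1/2$ on the leftmost set in (7). Also $\|\mathbf c^\star\|_\infty\le3/2$.

Since $\mu\|\mathbf x_{\mathcal R}\|_1/H\le1$, the vector $\mathbf c^\star_{\mathcal Q}$ is the mean of a probability distribution on $\mathcal Z$. An average of $t^2$ independent samples has expected absolute error at most $1/t$ in each coordinate. Some enumerated $\mathbf u$ therefore satisfies $\mu\|\mathbf c^\star_{\mathcal Q}-\mathbf u\|_1\le C/t$.

Take $\mathcal I$ from Lemma 1 with $\mathcal T=\mathcal Q$ and $\mathbf b=\mathbf A^T\mathbf y$, and obtain $\mathbf v$ by rounding $\mathbf c^\star_{\mathcal I}$. For this triple, $\mathbf c^\star$ satisfies (8). By Lemma 1, any solution $\mathbf c\in V_{\mathcal Q}$ of (8) obeys
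$$\|(\mathbf c-\mathbf c^\star)_{\bar{\mathcal Q}}\|_\infty\le 2B(C+1)/t<\varepsilon/2 .$$
The resulting set $\mathcal J$ satisfies (7). $\square$

The next two lemmas prepare the lower bound.

**Lemma 4.** *Every profile satisfies $s(\xi)/2\le\lambda(\xi)\le s(\xi)$. If $\xi_p=\rho^{p-1}$ with $0<\rho<1$, then $\lambda(\xi)\ge\frac{1+\rho}2\,s(\xi)$.*

*Proof.* Write $\lambda=\lambda(\xi)$. The first row of (2) gives $\lambda\le s(\xi)$.

The choice $\mathbf K=\xi'\xi'^T/\xi_j^2$ shows that $\sum_{l\ge j}\xi_l^2\le\lambda\xi_j^2$ for every $j$. Hence $\sum_{l:\xi_l\le\tau}\xi_l^2\le\lambda\tau^2$ for all $\tau>0$. Fix $j$ and rescale so that $\xi_j=1$. Summing the identity
$$\xi_l=\xi_l^2+\int_{\xi_l}^1\frac{\xi_l^2}{\tau^2}\,d\tau$$
over $l\ge j$ gives $\sum_{l\ge j}\xi_l\le2\lambda$.

In the geometric case, put $\beta=\rho^k$, so that $s(\xi)=(1-\beta)/(1-\rho)$. On $[\beta,1]^2$, define $\psi(a,b)=1$ if $a+b\ge1+\beta$, and $\psi(a,b)=\beta$ otherwise. Then
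$$\int_\beta^1\psi(a,b)\,db=(a-\beta)+\beta(1-a)=(1-\beta)a .$$
The interval $J_p=[\rho^p,\rho^{p-1}]$ has length $(1-\rho)\xi_p$ and midpoint $(1+\rho)\xi_p/2$. Let $K_{pp'}$ be the mean of $\psi$ over $J_p\times J_{p'}$. Averaging the last display over $a\in J_p$ gives $\mathbf K\xi=\frac{1+\rho}2s(\xi)\,\xi$. $\square$

Our dictionary will need a version of (2) in which each of $U$ groups of indices supplies the same share of every row sum. The total relative error must be $o(1/k)$, since it adds to the coherence.

**Lemma 5.** *Let $\xi$ be a profile of length $k$ with $s(\xi)\ge k/C$, and let $\lambda=\lambda(\xi)$. Let $U$ be a sufficiently large integer with $U^5\le k$. There are disjoint nonempty sets $\mathcal P_1,\dots,\mathcal P_U\subseteq\{1,\dots,k\}$, with union $\mathcal P$, and symmetric weights*
$$0<W_{pp'}\le\frac{1+O(1/U)}\lambda\qquad(p\ne p'\in\mathcal P)$$
*such that the numbers*
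$$r_{p,v}=\frac1U-\sum_{p'\in\mathcal P_v\setminus\{p\}}W_{pp'}\frac{\xi_{p'}}{\xi_p},\qquad r_p=\sum_{v}r_{p,v}$$
*satisfy $r_{p,v}\ge0$ and $0<r_p=O(1/(Uk))$ for all $p\in\mathcal P$. For rational $\xi$, the weights are rational and everything is computable in polynomial time.*

*Proof.* Keep only a tail attaining $\lambda$ in (2), with its matrix $\mathbf K$, and rescale its first entry to 1. Its entries sum to at least $\lambda$, and $k/(2C)\le\lambda\le k$ by Lemma 4.

*Groups.* Cut the tail into blocks of $U$ consecutive indices. Discard an incomplete last block. Discard the blocks whose entries vary by more than $U^{-3}$, of which there are at most $U^3$. Finally, discard the remaining blocks that contain an entry below $1/U$. The discarded entries sum to at most $U+U^4+2k/U\le4k/U$.

Let $\mathcal P$ be the set of indices left. Then $\sum_{p\in\mathcal P}\xi_p=\Omega(k)$, so $\sum_{p\in\mathcal P}\xi_p^2=\Omega(k)$ by Cauchy–Schwarz. Two entries of the same block have ratio $1+O(U^{-2})$.

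Process the blocks one at a time, giving one index to each group. Assign larger entries to groups whose current sum of squares is smaller. The sum of two oppositely ordered vectors has spread (maximum minus minimum) at most the larger of their spreads. The final energies $\mathcal E_u=\sum_{p\in\mathcal P_u}\xi_p^2$ therefore satisfy
$$|\mathcal E_u-\mathcal E_v|\le2U^{-3},\qquad\mathcal E_u=\Omega(k/U). \tag{9}$$

*Approximate weights.* Let $\bar K_{pp'}$ be the mean of $K_{ii'}$ over $i$ in the block of $p$ and $i'$ in the block of $p'$. Each group meets each block once, so
$$\sum_{p'\in\mathcal P_v}\bar K_{pp'}\xi_{p'}=\frac{1+O(U^{-2})}{U^2}\sum_{i\in\text{block}(p)}\ \sum_{i'\in\mathcal P}K_{ii'}\xi_{i'} .$$
The inner sum on the right lies between $\lambda\xi_i-4k/U$ and $\lambda\xi_i$. Hence
$$\xi_p-O(1/U)\le\frac U\lambda\sum_{p'\in\mathcal P_v}\bar K_{pp'}\xi_{p'}\le\xi_p\left(1+O(U^{-2})\right).$$
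Set $W^0_{pp'}=(1-1/U)\bar K_{pp'}/\lambda$ for $p\ne p'$, and $W^0_{pp}=0$. Define the deficits
$$\delta_{p,v}=\frac{\xi_p}U-\sum_{p'\in\mathcal P_v}W^0_{pp'}\xi_{p'}.$$
For large $U$, the preceding bounds give
$$\frac{\xi_p}{2U^2}\le\delta_{p,v}\le\min\left\{\frac{\xi_p}U,\ O(U^{-2})\right\}. \tag{10}$$
Here, omitting the diagonal increases a deficit by at most $1/\lambda=O(U^{-5})$.

*Correction.* Put $\Delta_{uv}=\sum_{p\in\mathcal P_u}\xi_p\delta_{p,v}$ and $\Delta^*_{uv}=\max(\Delta_{uv},\Delta_{vu})$. By (9), (10) and the symmetry of $W^0$,
$$\Delta_{uv}=\Omega(k/U^3),\qquad\Delta_{uv}-\Delta_{vu}=\frac{\mathcal E_u-\mathcal E_v}U=O(U^{-4}).$$
For $p\in\mathcal P_u$ and $p'\in\mathcal P_v$, including $p=p'$, define
$$W^1_{pp'}=\frac{\delta_{p,v}\,\delta_{p',u}}{\Delta^*_{uv}} .$$
These numbers are symmetric, positive and $O(1/(Uk))$. Take $W=W^0+W^1$ off the diagonal. The stated bounds on $W$ follow, and for $p\in\mathcal P_u$,
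$$r_{p,v}=\frac{\delta_{p,v}}{\xi_p}\left(1-\frac{\Delta_{vu}}{\Delta^*_{uv}}\right)+\mathbb 1_{\{u=v\}}W^1_{pp}.$$
The first term is nonnegative and at most $U^{-1}\cdot O(1/(Uk))$. Summing over $v$ gives $0<r_p=O(1/(Uk))$. $\square$

### C. Proofs of the Main Results

#### 1) Proof of the Sufficient Condition

*Proof of Theorem 1.* There are $n^{O(1)}$ choices of $\mathcal I_0$. Each gives a recursion of constant depth and branching $n^{O(1)}$, in which every linear program has size polynomial in the input. This proves the bounds on the time and on the list.

Fix a $k$-sparse solution $\mathbf x$ satisfying (1), and take $\mathcal I_0$ as in Lemma 2. Follow the path that chooses, at each branching, a set $\mathcal J$ satisfying (7). By Lemmas 2 and 3, $\mathcal Q\subseteq\mathcal Q^\star$ along this path. It remains to show that the path reaches $\mathcal Q^\star$ within $D$ branchings.

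Let $\mathcal R_1\supset\dots\supset\mathcal R_m$ be the nonempty remaining sets at its first $m$ branchings, and let $H_i=\|\mathbf x_{\mathcal R_i}\|_\infty$. By (7), $H_{i+1}<(1-\varepsilon)H_i$. For each $l\in\mathcal Q^\star$, summing backwards from the last $i$ with $l\in\mathcal R_i$ gives
$$\sum_{i:\,l\in\mathcal R_i}\frac{|x_l|}{H_i}\le\sum_{a\ge0}(1-\varepsilon)^a=\frac1\varepsilon .$$
No index passes the test at a branching, so (6) applies to each $\mathcal R_i$. Consequently,
$$\frac m{B'+1}<\mu\sum_{i=1}^m\frac{\|\mathbf x_{\mathcal R_i}\|_1}{H_i}\le\frac{k\mu}\varepsilon\le\frac C\varepsilon .$$
Thus $m<D$, and $\mathcal Q^\star$ is output. If $\mathbf x$ is identifiable, solving $\mathbf A_{\mathcal Q}\mathbf z=\mathbf y$ for any output set $\mathcal Q$ returns it. $\square$

#### 2) Proof of the Lower Bound

*Proof of Theorem 2(a).* Write $\xi=\xi^{(k)}$ and $\lambda=\lambda(\xi)$. Fix a prime $q\ge11$ with $1/(q-1)\le\varepsilon/2$. Put $d=\lfloor\frac15\log_qk\rfloor$ and $U=q^d$, and apply Lemma 5. Label the groups by the vectors of $\mathbb F_q^d$, and let $u_p$ be the label of the group containing $p$.

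*The dictionary.* For $t\in\mathbb F_q$, let $\phi(t)\in\mathbb R^q$ be the indicator vector of $t$, centered and normalized. Then $\langle\phi(t),\phi(t')\rangle=\chi(t-t')$, where $\chi(0)=1$ and $\chi(t)=-1/(q-1)$ for $t\neq0$. Note that
$$\sum_{u\in\mathbb F_q^d}\chi(\sigma\cdot u)=0\qquad\text{for every }\sigma\ne0. \tag{11}$$

The ambient space has orthonormal vectors $\mathbf e_0,\dots,\mathbf e_k$ and, orthogonal to these, one copy of $\mathbb R^q$ for each unordered pair $\{p,p'\}\subseteq\mathcal P$. The copies are mutually orthogonal, and $\phi_{\{p,p'\}}$ denotes $\phi$ in the corresponding copy. Put $\nu=1/(2\lambda)$. For $p\in\mathcal P$ and $\sigma\in\mathbb F_q^d$, define
$$\mathbf b_{p,\sigma}=\sqrt{r_p}\,\mathbf e_p+\sum_{p'\in\mathcal P\setminus\{p\}}\operatorname{sign}(p-p')\sqrt{\frac{W_{pp'}\xi_{p'}}{\xi_p}}\;\phi_{\{p,p'\}}(\sigma\cdot u_{p'}),$$
$$\mathbf a_{p,\sigma}=\sqrt\nu\,\mathbf e_0+\sqrt{1-\nu}\;\mathbf b_{p,\sigma}.$$
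The atoms at *position* $p\in\mathcal P$ are the $U$ vectors $\mathbf a_{p,\sigma}$. At a position $p\in\{1,\dots,k\}\setminus\mathcal P$, the only atom is $\mathbf e_p$. There are at most $kU\le k^{6/5}$ atoms.

*Coherence.* The definition of $r_p$ gives $\|\mathbf b_{p,\sigma}\|_2=1$, so all atoms have unit norm. For $\sigma\ne\sigma'$, equation (11) gives
$$\langle\mathbf b_{p,\sigma},\mathbf b_{p,\sigma'}\rangle=r_p+\sum_u\left(\frac1U-r_{p,u}\right)\chi\big((\sigma-\sigma')\cdot u\big)\in[0,2r_p].$$
For $p\ne p'$,
$$\langle\mathbf b_{p,\sigma},\mathbf b_{p',\sigma'}\rangle=-W_{pp'}\,\chi(\sigma\cdot u_{p'}-\sigma'\cdot u_p)\in\left[-W_{pp'},\ \frac{W_{pp'}}{q-1}\right].$$
The corresponding inner product of atoms is obtained by multiplying by $1-\nu$ and adding $\nu$. Atoms at positions outside $\mathcal P$ are orthogonal to all others. By Lemma 5, the coherence is therefore at most
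$$\frac1\lambda\left(\frac12+\frac1{q-1}+O(1/U)\right),$$
which is at most $\mu_k$ for large $k$.

*The sparse representations.* Let
$$\mathbf y=\sqrt\nu\Big(\sum_{p\in\mathcal P}\xi_p\Big)\mathbf e_0+\sum_{p\in\mathcal P}\xi_p\sqrt{(1-\nu)r_p}\;\mathbf e_p+\sum_{p\notin\mathcal P}\xi_p\mathbf e_p .$$
Only atoms at position $p$ have a component along $\mathbf e_p$, and this component is the same positive number for all of them. In any representation of $\mathbf y$, the coefficients at position $p$ thus sum to $\xi_p>0$. There are $k$ positions. A $k$-sparse representation must therefore use exactly one atom at each position, with coefficient $\xi_p$.

Let $\mathbf a_{p,\sigma_p}$ be the atom used at $p\in\mathcal P$. Every such choice matches $\mathbf y$ along $\mathbf e_0,\dots,\mathbf e_k$. In the copy of $\mathbb R^q$ indexed by $\{p,p'\}$, it produces
$$\pm\sqrt{(1-\nu)W_{pp'}\xi_p\xi_{p'}}\;\big(\phi(\sigma_p\cdot u_{p'})-\phi(\sigma_{p'}\cdot u_p)\big).$$
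Since $W_{pp'}>0$, the choice represents $\mathbf y$ if and only if
$$\sigma_p\cdot u_{p'}=\sigma_{p'}\cdot u_p\qquad\text{for all }p,p'\in\mathcal P. \tag{12}$$

Fix positions $p_1,\dots,p_d$ whose labels form the standard basis of $\mathbb F_q^d$. Let $\mathbf M$ have rows $\sigma_{p_1},\dots,\sigma_{p_d}$. Condition (12) forces $\mathbf M$ to be symmetric and $\sigma_p=\mathbf Mu_p$ for every $p\in\mathcal P$. Conversely, every symmetric $\mathbf M$ gives a solution of (12) in this way.

The $k$-sparse representations of $\mathbf y$ are thus in bijection with the symmetric $d\times d$ matrices over $\mathbb F_q$. They all have profile $\xi$, their supports are distinct, and there are $q^{d(d+1)/2}=k^{\Omega(\log k)}$ of them. $\square$

*Proof of Theorem 2(b).* We delete atoms from this dictionary so that the surviving representations encode the satisfying assignments of a formula.

*Encoding.* Consider a formula on $N$ variables, with clauses of at most three literals, in which each variable occurs in at least one and at most three clauses. Let $m=\lceil\sqrt N\rceil$, and split the variables into $m$ packets of size at most $m$. A clause meets at most three packets, and a packet meets at most $3m$ clauses. We can therefore colour the clauses greedily with $9m$ colours so that clauses meeting a common packet have different colours.

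Take $d=10m$ and $k=q^{5d}$. Index the rows and columns of $\mathbf M$ by the packets and the colours. For a packet $i$ and a colour $j$, at most one clause of colour $j$ meets $i$. Given an assignment, let $M_{ij}=M_{ji}\in\{0,\dots,7\}$ record the values of the variables shared by this clause and this packet. All other entries are zero.

For a packet $i$, let $\Sigma_i$ be the set of rows produced by the assignments of its variables. For a colour $j$, let $\Sigma_j$ be the set of rows produced by the assignments that satisfy all clauses of colour $j$. Each row involves $O(m)$ variables, so these sets are computable in time $2^{O(m)}$.

Suppose that a symmetric matrix has every row in its prescribed set. Its packet rows determine a unique assignment. By symmetry, its colour rows are those of this assignment, so all clauses are satisfied. Conversely, each satisfying assignment produces such a matrix.

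For $i=1,\dots,d$, delete the atoms $\mathbf a_{p_i,\sigma}$ with $\sigma\notin\Sigma_i$. The coherence does not increase. The $k$-sparse representations of $\mathbf y$ are now in bijection with the satisfying assignments.

*Rational entries.* Each row of $[\mathbf A\ \mathbf y]$ is $\sqrt\omega$ times a rational row, for some positive rational $\omega=a/b$. Write $\omega=ab/b^2$ and expand $ab$ in binary. Every power of two is a square or a sum of two equal squares. We obtain $\omega=\sum_i\omega_i^2$ with polynomially many rational $\omega_i$.

Replace the row by the multiples $\omega_i$ of its rational part. This preserves all inner products, and hence all representations. The resulting rational instance is built in time $k^{O(1)}=2^{O(\sqrt N)}$.

*Conclusion.* Suppose that recovery takes time $L^{o(\log L)}$. If the formula has exactly one satisfying assignment, our instance meets the promise of the recovery problem. If it has none, there is no $k$-sparse representation. Running the algorithm with a time limit and checking its output distinguishes these cases in time $2^{o(N)}$.

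We now use two published results.

- The sparsification lemma [20]: for every $\eta>0$, a 3-CNF formula on $N$ variables can be written, in time $2^{\eta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\eta N}$ 3-CNF formulas on the same variables, each with $O_\eta(N)$ clauses.
- The isolation result of [21]: if 3-SAT with the promise of at most one satisfying assignment has randomized algorithms of time $O(2^{\delta N})$ for every $\delta>0$, then so does 3-SAT.

Sparsify a formula with at most one satisfying assignment. Each disjunct also has at most one. In each disjunct, drop the unused variables and replace the occurrences of every variable by copies linked in a cycle of implications. This gives a formula of the type above, with $O_\eta(N)$ variables and at most one satisfying assignment.

Deciding all the disjuncts, with repetition to reduce the error probability, takes time $2^{\eta N+o(N)}$. Since $\eta$ is arbitrary, the isolation result contradicts the randomized ETH. $\square$

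#### 3) Geometric Profiles

*Proof of Theorem 3.* For the profiles (3), $s(\xi^{(k)})/k\to(1-e^{-\theta})/\theta$. Lemma 4 gives $\lambda(\xi^{(k)})/s(\xi^{(k)})\to1$. At $\mu=\kappa/k$, both $\mu s$ and $\mu\lambda$ therefore tend to $\kappa/(2\kappa^\star(\theta))$.

If $\kappa<\kappa^\star(\theta)$, Theorem 1 applies for large $k$ with suitable $C$ and $\varepsilon$. The finitely many remaining values of $k$ are handled by exhaustive search. If $\kappa>\kappa^\star(\theta)$, both parts of Theorem 2 apply. $\square$

*Proof of Proposition 1.* Suppose that $g$ correct atoms have been selected, and let $\mathcal R$ be the rest of the support. For $\mu<1/k$, Lemmas 3 and 4 of [1] show that the next atom is correct if
$$\frac1\mu>g-1+\frac{2\|\mathbf x_{\mathcal R}\|_1}{\|\mathbf x_{\mathcal R}\|_\infty}.$$
With $r=k-g$, the right-hand side is at most $k-1+\sum_{l=0}^{r-1}(2\rho^l-1)\le1/\mu_{\rm Oxx}$. Since $\mu_{\rm Oxx}\le1/k$, this proves the first claim.

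For the second, take the dictionary of [1, Lemma 5] with $\mu=\mu_{\rm Oxx}$. It has $k+1$ atoms whose pairwise inner products all equal $-\mu$. Let $\mathbf x=(\xi,0)$. By that lemma, after $g$ correct selections the score of an unselected atom $i$ is proportional to
$$\left|x_i-\frac{\|\mathbf x_{\mathcal R}\|_1}{1/\mu-g+1}\right| .$$
This can be maximal only at the largest remaining coefficient or at the wrong atom. Until it fails, Oxx thus selects the atoms in order.

Let $r$ be the number of $l\in\{0,\dots,k-1\}$ with $2\rho^l>1$. If Oxx has not failed by step $g=k-r$, then
$$\frac1\mu-g+1=2\sum_{l=0}^{r-1}\rho^l=\frac{2\|\mathbf x_{\mathcal R}\|_1}{\|\mathbf x_{\mathcal R}\|_\infty}.$$
The wrong atom then ties with the best correct one. $\square$

## IV. Conclusions

When $k\mu$ is bounded, the coherence that polynomial-time algorithms can tolerate is governed by the decay measure $s(\mathbf x)$. An identifiable vector is recovered when $\mu s\le1/2-\varepsilon$, even far beyond $\mu=1/k$ (Theorem 1). Under the randomized ETH, this cannot be improved by more than a factor of two for any efficiently computable profile with $s$ of order $k$ (Corollary 1). For geometric profiles the constant $1/2$ is optimal (Theorem 3), and Oxx attains it exactly when the dynamic range is at most 2.

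Our results are worst-case and noiseless. The exponent in Theorem 1 grows quickly with $C$ and $1/\varepsilon$, so the algorithm establishes tractability but is not practical. We have not determined the threshold for profiles with $\lambda(\xi)/s(\xi)$ bounded away from 1, nor how fast $k\mu$ may grow when the decay is very strong.
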